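\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The nearest exact chain]{Separation of approximate MCMC from the nearest exact chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An approximate MCMC algorithm can be justified by coupling it to an exact one, so that the two return identical samples up to a random separation time. We ask how large this time can be when both the exact chain and the coupling are chosen freely. For any approximate chain in equilibrium with a finite $L^2$ relaxation time, we give the answer among exact chains of comparable relaxation time, up to universal constant factors and one relaxation time. It is the run length at which the bias of some ergodic average first exceeds its standard error, with an allowance for target mass that a run of this length is unlikely to visit.

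We then treat a geometrically ergodic Metropolis Hastings chain whose log acceptance ratio is replaced by an $m$-sample estimate. Under moment and symmetry conditions, and when the first order bias is not zero, the best separation time is asymptotically a multiple of $m^2\chi^2_1$. The coupling of Nicholls, Fox and Muir Watt gives order $m$. On finite spaces with bounded log ratios and antisymmetric unbiased estimates of bounded variance, this plug-in algorithm returns $n$ samples of a rapidly mixing exact chain, with high probability, from $O(n^{3/2})$ estimates. Every algorithm that does so needs at least order $n^{3/2}/\log n$ in the worst case. The exact chains are shown to exist, and are not in general implementable.
\end{abstract}
\maketitle

\section{Introduction}

Many Markov chain Monte Carlo (MCMC) algorithms in everyday use do not have the target as their equilibrium. A likelihood or an energy is estimated, by simulation or from a subsample, and the estimate is used as if it were the true value. The usual analysis bounds the resulting bias and weighs it against the Monte Carlo error \cite{mitrophanov,alquier,jmmd,negrea}. Rudolf et al.\ 2024 \cite{rudolf} give a survey.

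Nicholls, Fox and Muir Watt 2012 \cite{nfm} proposed a stronger kind of guarantee. If the approximate chain can be coupled to an exact chain, and the two do not separate during the run, then the output \emph{is} the output of an exact algorithm. The exact chain need not be implementable, and it pays to choose it well. Their example is the naive algorithm, which plugs an $m$-sample estimate into the Metropolis Hastings ratio. It follows the standard chain for order $\sqrt m$ updates, and the penalty method of Ceperley and Dewing 1999 \cite{cd} for order $m$ updates. Its bias, on the other hand, is of order $1/m$, and stays below the Monte Carlo error for order $m^2$ updates. Which time scale is the right one? More generally, how long can a given approximate chain agree with \emph{some} exact chain?

Small bias looks much weaker than exactness. It concerns averages of functions of one state, whereas exactness concerns the law of the whole run. Our main result, Theorem~\ref{thm:main}, is that they last for the same length of time. If no ergodic average is biased by more than its standard error at run length $N$, there is an exact Markov chain which returns the same first $n$ samples, except with probability of order $\sqrt{(n+\tau)/N}$. Here $\tau$ is the relaxation time of the approximate chain, and the exact chain has relaxation time $O(\tau)$. After a one-sided correction to the bias condition, the converse holds against all exact chains with relaxation time $O(\tau)$, including those with auxiliary variables. The only assumptions are that the approximate chain is in equilibrium and that $\tau$ is finite. It need not be reversible, or close to any given exact kernel.

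For noisy Metropolis Hastings chains we go further. Theorem~\ref{thm:limit} gives the limit law of the best separation time, with its constant. Under the conditions of Section~\ref{sec:examples} the order is $m^2$ for the naive algorithm and $m^6$ for the Penalty Estimate method, where \cite{nfm} obtained $m$ and $m^{3/2}$. Theorem~\ref{thm:cost} shows, for a class of problems with noise of bounded variance, that the naive algorithm is within a logarithm of the cheapest possible source of exact runs.

The closest earlier work treats a \emph{given} pair of chains. Johndrow and Mattingly 2017 \cite{jm} couple two kernels at uniform distance $\epsilon$, and bound the probability of separation in $n$ steps by $n\epsilon$. V\"ollering 2016 \cite{vollering} and Ernst et al.\ 2019 \cite{mexit} construct the coupling of two processes which delays separation longest. The latter authors discuss noisy MCMC, and also Brownian motions with different drifts, whose separation time has the law appearing in Theorem~\ref{thm:limit}. Dupuis et al.\ 2016 \cite{dupuis} bound bias in terms of relative entropy on path space. Our main task runs the other way: to build the exact chain from information about bias alone.

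Several ingredients are borrowed. It is classical that small errors in a likelihood ratio add in quadrature. The least relative entropy rate at which a chain can be made to have a prescribed marginal is the functional of Donsker and Varadhan 1975 \cite{dv}, and Theorem~\ref{thm:main} may be viewed as a finite-run, total variation counterpart of that duality. Our perturbations of the kernel are the least favourable directions of semiparametric theory \cite{gw}. We also use forward and backward martingales as in Lyons and Zheng 1988 \cite{lz}, and the correction of marginals of Altschuler et al.\ 2017 \cite{awr}.

Section~\ref{sec:nearest} states the main theorem and Section~\ref{sec:proof} proves it. Section~\ref{sec:noisy} gives the limit law, which Section~\ref{sec:examples} applies to two algorithms. Section~\ref{sec:cost} counts the cost of an exact run. A discussion follows, and three arguments are completed in the appendices.

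\section{Approximate chains and exact chains}
\label{sec:nearest}

\subsection{Relaxation times}
The target $\pi$ is a probability measure on a Polish space $E$. We write $\nu f=\int f\,d\nu$, and $\nu\otimes P$ for the measure $\nu(dx)P(x,dy)$.

Let $X,Y$ be consecutive states of a stationary Markov chain. Its \emph{relaxation time} is the least $\tau\ge1$ such that
\begin{equation}\label{eq:relax}
\var u(Y)\le\tau\,\EE\big(u(Y)-w(X)\big)^2
\end{equation}
for all square integrable $u,w$. The best $w$ is $\EE(u(Y)\mid X)$, so \eqref{eq:relax} says that the transition operator has norm at most $\rho=(1-1/\tau)^{1/2}$ on mean-zero functions. Functions of the past and of the future which are $k$ steps apart then have correlation at most $\rho^k\le e^{-k/2\tau}$. For a reversible chain, $\tau$ is within a factor two of the inverse absolute spectral gap.

An \emph{exact chain} is a stationary Markov chain, on any standard Borel space, together with a function of its state which takes values in $E$ and has law $\pi$. This function is the output $\Theta_t$. The definition covers standard MCMC, the randomized algorithms of \cite{nfm}, and pseudo-marginal algorithms \cite{ar}, each run in equilibrium.

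The \emph{approximate chain} $X_0,X_1,\dots$ has kernel $K$ on $E$. In this section and the next it starts in an invariant law $\mu\ne\pi$ and has relaxation time at most $\tau$. We take $(X,Y)\sim\mu\otimes K$, and $\|\cdot\|$ is the norm of $L^2(\mu)$ or $L^2(\mu\otimes K)$. For $f\in L^2(\mu)$ let
\[
\hat f=\sum_{t\ge0}K^t(f-\mu f),\qquad M_f(x,y)=\hat f(y)-K\hat f(x),\qquad v(f)=\|M_f\|^2 .
\]
Then $v(f)$ is the asymptotic variance of the average $\bar f_\ell=\ell^{-1}\sum_{t<\ell}f(X_t)$. We will use
\begin{equation}\label{eq:v}
\begin{gathered}
\|\hat f\|^2\le\tau v(f),\qquad v(f)\le4\tau\|f\|^2,\\
\var\bar f_\ell\le 9v(f)/\ell\quad\text{for }\ell\ge\tau .
\end{gathered}
\end{equation}
The first bound is \eqref{eq:relax}. The second follows from it, since for centred $f$ we have $v(f)=\|\hat f\|^2-\|\hat f-f\|^2\le2\|f\|\|\hat f\|$. For the third, $\ell(\bar f_\ell-\mu f)$ is $\hat f(X_0)-\hat f(X_\ell)$ plus the martingale $\sum_{t=1}^\ell M_f(X_{t-1},X_t)$.

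\subsection{Separation times}
Given a coupling of the two chains, the \emph{separation time} is
\[
T=\inf\{t\ge0:\Theta_t\ne X_t\}.
\]
Let $d_n$ be the total variation distance between the laws of $(\Theta_0,\dots,\Theta_n)$ and $(X_0,\dots,X_n)$. Every coupling has $\Pr(T\le n)\ge d_n$. For any two discrete time processes on a Polish space there is a single coupling with $\Pr(T\le n)=d_n$ for all $n$ \cite[Theorem 1.2]{vollering}. It is therefore enough to estimate $d_n$.

The mixing of the exact chain has to be restricted. Suppose that $\pi=(1-\eta)\mu+\eta\nu$ for a probability measure $\nu$. With probability $1-\eta$ run the approximate chain, and otherwise stay forever at a draw from $\nu$. This is an exact chain, and $T=\infty$ with probability $1-\eta$. Its relaxation time is infinite, and its averages do not converge to the right values.

\subsection{The main theorem}
The bias of $\bar f_n$ is $\mu f-\pi f$, and its asymptotic standard error is $\sqrt{v(f)/n}$. The run length at which some bias first reaches one standard error is
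\[
N_0=\inf\big\{v(f)/(\mu f-\pi f)^2:\ f\text{ bounded},\ \mu f\ne\pi f\big\}.
\]
Let $N$ be the largest $s>0$ for which
\begin{equation}\label{eq:N}
\mu f-\pi f\le\sqrt{\frac{v(f)}{s}}+\frac{\tau}{s}\,\mu f\qquad\text{for all bounded }f\ge0 .
\end{equation}
The values of $s$ satisfying \eqref{eq:N} form a right-closed interval containing $(0,\tau]$, and it is bounded because $\mu\ne\pi$. So $\tau\le N<\infty$.

Without its last term, \eqref{eq:N} would define $N_0$. That term lets the approximate chain ignore target mass $\tau/s$, which an exact chain can visit in excursions of length $\tau$ occurring once in $s$ updates. It matters in the mixture above when $\nu$ is singular to $\mu$, for then $N_0=0$ and $N\ge\tau/\eta$. When biases are small it is typically of lower order. Indeed, applying \eqref{eq:N} to $f-\inf f$ or $\sup f-f$ gives, for every bounded $f$ with bias $b\neq 0$,
\[
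N_0\le N\le \frac{v(f)}{b^2}+\frac{2\tau(\sup f-\inf f)}{|b|}.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let the approximate chain be stationary, with law $\mu\ne\pi$ and relaxation time at most $\tau$.
\begin{enumerate}
\item[(a)] There are an exact chain on $E\times\{0,1\}$, with relaxation time at most $C\tau$, and a coupling such that
\[
\Pr(T\le n)\le C\sqrt{(n+\tau)/N}\qquad\text{for all }n\ge0 .
\]
\item[(b)] Let $\kappa\ge1$. For every exact chain with relaxation time at most $\kappa\tau$, and every coupling,
\[
\Pr(T>n)\le3600\,\kappa N/n\qquad\text{for all }n\ge1 .
\]
\item[(c)] If $N_0>0$, then (a) holds, with $N_0$ in place of $N$, for an exact chain whose state space is $E$ itself.
\end{enumerate}
\end{theorem}

Let $T^*$ be the supremum of the median separation time over all couplings and all exact chains with relaxation time at most $C\tau$. The theorem shows that $T^*+\tau$ lies between two universal multiples of $N$.

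\section{Construction of the nearest exact chain}
\label{sec:proof}

In this section and Appendix A, $C$ is a universal constant whose value may change from line to line. We begin with the limit on what any exact chain can do.

\subsection{Proof of part (b)}
Put $\ell=\lceil\kappa\tau\rceil$. Let $p$ and $\tilde p$ be densities, with respect to a common measure, for $\ell$ consecutive outputs of the exact and the approximate chain. Let
\[
\Delta=\int\frac{(p-\tilde p)^2}{p+\tilde p}>0,\qquad L=\min(p/\tilde p,3).
\]
Both $(p-3\tilde p)_+$ and $\tilde p(L-1)^2/4$ are at most $(p-\tilde p)^2/(p+\tilde p)$. Under the approximate chain, therefore, $\EE L\ge1-\Delta$ and $\var L\le4\Delta$. For bounded $f\ge0$, the last bound in \eqref{eq:v} gives
\[
\pi f\ge\EE(L\bar f_\ell)=\mu f\,\EE L+\cov(L,\bar f_\ell)\ge(1-\Delta)\mu f-6\sqrt{\Delta v(f)/\ell}.
\]
Hence \eqref{eq:N} holds at $s=\tau/(36\Delta)$, and $1/\Delta\le36N/\tau$.

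We may assume $n\ge\ell$, since otherwise the claimed bound exceeds one. Sum the function $\phi=(p-\tilde p)/(p+\tilde p)$ over $k=\lfloor n/\ell\rfloor\ge n/2\ell$ consecutive blocks of length $\ell$. The means of $\phi$ under $p$ and $\tilde p$ differ by $\Delta$, and its two second moments add up to $\Delta$. In either chain, blocks $i$ apart have correlation at most $e^{-(i-1)/2}$. So the two variances of the sum add up to at most $6.1\,k\Delta$. Test the sum against the midpoint of its two means. By Chebyshev's inequality,
\[
1-d_n\le\frac{25}{k\Delta}\le25\cdot\frac{2\ell}{n}\cdot\frac{36N}{\tau}\le\frac{3600\,\kappa N}{n}.
\]

\subsection{A signed law for two consecutive states}
We turn to (a). If $N$ is less than a large constant times $\tau$, independent sampling from $\pi$ satisfies the bound, so we assume it is not. Put $\eta=\tau/N$.

Consider the convex, weakly compact set of $\psi\in L^2(\mu\otimes K)$ with
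\begin{equation}\label{eq:psi}
\EE(\psi\mid X)=0,\qquad\|\psi\|^2\le1/N .
\end{equation}
The function $\pi f-(1-\eta)\mu f-\EE(\psi M_f)$ is affine in $f$ and in $\psi$, and weakly continuous in $\psi$. Its maximum over $\psi$ is $\pi f-(1-\eta)\mu f+\sqrt{v(f)/N}$, which by \eqref{eq:N} is non-negative for bounded $f\ge0$. The minimax theorem \cite{fan} lets us exchange the maximum over $\psi$ with the infimum over $f$. So there is one $\psi$ satisfying \eqref{eq:psi} for which
\[
\pi f\ge(1-\eta)\mu f+\EE(\psi M_f)\qquad\text{for all bounded }f\ge0 .
\]
By \eqref{eq:v}, the functional $f\mapsto\EE(\psi M_f)$ has norm at most $2\sqrt{\tau/N}$ on $L^2(\mu)$, and it vanishes on constants. The right side above is therefore $\mu(hf)$ for a function $h$, possibly of both signs, with
\begin{equation}\label{eq:h}
\pi\ge h_+\mu,\qquad\mu h=1-\eta,\qquad\|h-1\|^2\le5\tau/N .
\end{equation}

For $u\in L^2(\mu)$ and $f=u-Ku$ we have $M_f=u(y)-Ku(x)$, so $\mu(h(u-Ku))=\EE(\psi\,u(Y))$. Together with \eqref{eq:psi}, this says that
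\[
g(x,y)=h(x)+\psi(x,y)
\]
satisfies
\begin{equation}\label{eq:g}
\EE(g\mid X)=h(X),\qquad\EE(g\mid Y)=h(Y).
\end{equation}
Put $\psi'=g(x,y)-h(y)$. Then $\EE(\psi'\mid Y)=0$, and by Pythagoras
\begin{equation}\label{eq:psiprime}
\|\psi'\|^2=\|g\|^2-\|h\|^2=\|\psi\|^2\le1/N .
\end{equation}

\subsection{The exact chain}
By \eqref{eq:g}, $g$ is the density of a signed measure with equal marginals. We have to make it positive while disturbing this balance by only $O(1/N)$. A cutoff depending on $h(x)$ alone would create errors of first order in $\psi$. We apply the cutoff to $g$ itself, so that the first order errors vanish in both directions of time.

Fix a smooth $j:\mathbb R\to[0,\infty)$ which vanishes outside $[1/2,3/2]$ and satisfies $j(s)^2\le s_+$, with equality on $[3/4,5/4]$. Then $j$ is Lipschitz, $j^2$ has bounded second derivative, and $|j(s)^2-s|\le C(s-1)^2$. Let
\[
\alpha=j(h),\qquad\pi_0=\alpha^2\mu,\qquad\pi_1=\pi-\pi_0 .
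\]
By \eqref{eq:h}, $\pi_1$ is a positive measure and
\begin{equation}\label{eq:pi1}
\pi_1(E)\le C\tau/N,\qquad\|1-\alpha\|^2\le C\tau/N .
\end{equation}

Let $G_0=j(g)^2$, $b_1(X)=\EE(G_0\mid X)$ and $b_2(Y)=\EE(G_0\mid Y)$. Expand $j^2$ about $h(X)$ for $b_1$, and about $h(Y)$ for $b_2$. The linear terms vanish by \eqref{eq:g}, so \eqref{eq:psiprime} gives
\[
\mu|b_i-\alpha^2|\le C/N,\qquad i=1,2 .
\]
Remove the excess by setting
\[
G_1(x,y)=G_0(x,y)\min\Big(1,\frac{\alpha(x)^2}{b_1(x)}\Big)\min\Big(1,\frac{\alpha(y)^2}{b_2(y)}\Big).
\]
Here and below $0/0=0$. We have $\EE(G_1\mid X)\le\alpha(X)^2$, $\EE(G_1\mid Y)\le\alpha(Y)^2$ and $\EE(G_0-G_1)\le C/N$.

One more reduction leaves room for the moves which keep the relaxation time small. Define
\begin{align*}
e_1(X)&=\EE\big((\alpha(X)-\sqrt{G_1})^2\mid X\big),\\
e_2(Y)&=\EE\big((\alpha(Y)-\sqrt{G_1})^2\mid Y\big).
\end{align*}
Then $e_i\le2\alpha^2$, and
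\[
\mu e_1\le2\,\EE\big(j(h(X))-j(g)\big)^2+2\,\EE(G_0-G_1)\le C/N .
\]
The same bound holds for $\mu e_2$. Let
\[
G(x,y)=G_1(x,y)\Big(1-\frac{e_1(x)}{8\alpha(x)^2}-\frac{e_2(y)}{8\alpha(y)^2}\Big).
\]
This function satisfies
\begin{equation}\label{eq:G}
\begin{gathered}
G_1/2\le G\le G_0,\qquad\EE(G_0-G)\le C/N,\\
\EE(G\mid X)\le(\alpha^2-e_1/8)(X),\qquad\EE(G\mid Y)\le(\alpha^2-e_2/8)(Y).
\end{gathered}
\end{equation}

Let $\bar\pi$ be the law on $E\times\{0,1\}$ which equals $\pi_0$ on layer $0$ and $\pi_1$ on layer $1$. The output is the first coordinate, and has law $\pi$. Let $F$ be the measure on pairs of states which is $G\cdot(\mu\otimes K)$ within layer $0$, plus $(1-1/\tau)\pi_1$ on the diagonal of layer $1$. Its marginals $F_1,F_2$ are at most $\bar\pi$. Its total mass falls short of one by
\[
\pi_0(E)-\EE G+\pi_1(E)/\tau\le C/N .
\]
Put $\delta=1/N$, which we may assume is at most $1/2$. The measures $R_i=\bar\pi-(1-\delta)F_i$ have a common mass $r>0$, and
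\begin{equation}\label{eq:Fbar}
\bar F=(1-\delta)F+R_1\times R_2/r
\end{equation}
has both marginals equal to $\bar\pi$. It is the law of two consecutive states of the following exact chain.

\begin{algorithm}[Exact chain]\label{alg:exact}
From state $(x,i)$, move as follows.
\begin{enumerate}
\item If $i=0$, then with probability $(1-\delta)\EE(G\mid X=x)/\alpha(x)^2$ move to $(y,0)$, where $y$ has law proportional to $G(x,y)K(x,dy)$.
\item If $i=1$, then with probability $(1-\delta)(1-1/\tau)$ stay put.
\item In all remaining cases draw the next state from $R_2/r$.
\end{enumerate}
\end{algorithm}

We show in Appendix A that its relaxation time is at most $C\tau$.

\subsection{The coupling}
It remains to bound $d_n$, and we may assume $n\le N$. Work under the stationary approximate chain, and write $g_t,\psi_t,\psi'_t$ for the values of these functions at $(X_{t-1},X_t)$. Let $\mathcal G$ be the event that $h(X_0),\dots,h(X_n)$ and $g_1,\dots,g_n$ all lie in $[3/4,5/4]$.

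The $\psi_t$ are martingale differences forward in time. The $\psi'_t$ are martingale differences backward in time. Moreover
\[
h(X_t)-h(X_{t-1})=\psi_t-\psi'_t,\qquad g_t=h(X_{t-1})+\psi_t .
\]
So $\mathcal G$ holds if $|h(X_0)-1|$, all sums $|\psi_1+\dots+\psi_t|$ and all sums $|\psi'_t+\dots+\psi'_n|$ are at most $1/40$. Kolmogorov's maximal inequality, with \eqref{eq:h} and \eqref{eq:psiprime}, gives
\[
\Pr(\mathcal G^c)\le C(n+\tau)/N .
\]

Count only those paths of Algorithm~\ref{alg:exact} which start in layer $0$ and use its first move throughout. On $\mathcal G$ we have $\alpha^2=h$ and $G_0=g$. So on $\mathcal G$ the law of the exact output dominates the law of the approximate chain multiplied by
\[
L=h(X_0)\prod_{t=1}^n\frac{(1-\delta)G(X_{t-1},X_t)}{h(X_{t-1})}=h(X_0)\prod_{t=1}^n(1+\xi_t)(1-\lambda_t).
\]
Here $\xi_t=\psi_t/h(X_{t-1})$ if $h(X_{t-1})\ge3/4$, and $\xi_t=0$ otherwise, while
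\[
0\le\lambda_t\le\delta+\tfrac43(G_0-G)(X_{t-1},X_t).
\]
On $\mathcal G$ we have $\xi_t\ge-2/5$, so $\log(1+\xi_t)\ge\xi_t-\xi_t^2$. Hence
\[
(1-L)_+\le2|h(X_0)-1|+\Big|\sum_t\xi_t\Big|+\sum_t\xi_t^2+\sum_t\lambda_t\qquad\text{on }\mathcal G .
\]
The $\xi_t$ are martingale differences with $\EE\xi_t^2\le C/N$. By \eqref{eq:h} and \eqref{eq:G},
\[
d_n\le\Pr(\mathcal G^c)+\EE\big((1-L)_+;\mathcal G\big)\le C\sqrt{(n+\tau)/N},
\]
which proves (a).

For (c), repeat the construction with $N_0$ in place of $N$ and with $\eta=0$. Now $\pi\ge h\mu$ and $\mu h=1$, so $\pi=h\mu$. Forget the layers in \eqref{eq:Fbar}. The resulting measure on $E\times E$ has both marginals $\pi$, so it is $\pi\otimes P$ for a $\pi$-invariant kernel $P$. It inherits \eqref{eq:relax} from $\bar F$. It also dominates $(1-\delta)G\cdot(\mu\otimes K)$, so the same $L$ bounds its path density from below on $\mathcal G$. This completes the proof of Theorem~\ref{thm:main}.

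\section{Separation times for noisy Metropolis Hastings}
\label{sec:noisy}

Let $Q$ be a proposal kernel with a finite, antisymmetric log Hastings ratio $D$, so that
\[
\pi(dy)Q(y,dx)=e^{D(x,y)}\pi(dx)Q(x,dy).
\]
The standard chain has acceptance probability $a=\min(1,e^D)$ and kernel $P_0$. We assume that $P_0$ has finite relaxation time, as it does if it is geometrically ergodic \cite{rr}.

The noisy kernel $K_m$ uses the same proposal. Its acceptance probability, averaged over the noise, is $a_m(x,y)$. We start it in $\pi$, as in \cite{nfm}, and assume nothing about its equilibrium. For a sequence $\epsilon_m\downarrow0$ we make two assumptions.
\begin{enumerate}
\item[(A1)] $\sup_{x,y}|a_m(x,y)/a(x,y)-1|\to0$.
\item[(A2)] The scaled errors in detailed balance,
\[
\omega_m(x,y)=\frac{a_m(x,y)-e^{D(x,y)}a_m(y,x)}{\epsilon_m\,a(x,y)},
\]
are uniformly bounded and converge pointwise to a limit $\omega$.
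\end{enumerate}
Let $\zeta_m(x)=\int Q(x,dy)\,a(x,y)\omega_m(x,y)$, and define $\zeta$ from $\omega$ in the same way. Exchanging $x$ and $y$ in the integral for $\pi K_mu$ gives
\begin{equation}\label{eq:zeta}
\pi(u-K_mu)=\epsilon_m\,\pi(\zeta_mu).
\end{equation}
In particular $\pi\zeta_m=\pi\zeta=0$. With inner products in $L^2(\pi)$, put
\begin{equation}\label{eq:c}
c=\langle\zeta,(I-P_0^2)^{-1}\zeta\rangle=\sup_u\frac{\langle\zeta,u\rangle^2}{\langle u,(I-P_0^2)u\rangle}.
\end{equation}
For bounded $u$, the function $u-K_mu$ has long run average zero along the noisy chain, so \eqref{eq:zeta} is minus its bias. The denominator in \eqref{eq:c} is the asymptotic variance of $u-P_0u$ in the standard chain. Thus $1/(c\epsilon_m^2)$ plays the part of $N_0$.

\begin{theorem}\label{thm:limit}
Suppose that $P_0$ has finite relaxation time, that (A1) and (A2) hold, and that $c>0$. Start the noisy chains in $\pi$, and let $Z$ be standard normal.
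\begin{enumerate}
\item[(a)] There are exact chains on $E$, with relaxation times bounded in $m$, and couplings such that $c\epsilon_m^2T$ converges in distribution to $4Z^2$.
\item[(b)] For any exact chains with relaxation times bounded in $m$, any couplings, and every $s>0$,
\[
\limsup_{m\to\infty}\Pr(c\epsilon_m^2T>s)\le\Pr(4Z^2>s).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix B. The gain from $\epsilon_m^{-1}$ to $\epsilon_m^{-2}$ needs a coupling of whole runs. Suppose that, as in \cite{nfm}, each update of a stationary $\pi$-invariant kernel is coupled separately to an update of $K_m$ from the same state. The two disagree with probability at least $\|\pi-\pi K_m\|_{TV}=\epsilon_m\pi|\zeta_m|/2$. The mean interval between such disagreements is then $O(1/\epsilon_m)$, whichever exact kernel is used.

\section{Examples}
\label{sec:examples}

\subsection{The naive algorithm}
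The naive algorithm draws an estimate $D+V_m$ and accepts with probability $\min(1,e^{D+V_m})$. We assume the following about the error $V_m=V_m(x,y)$.
\begin{enumerate}
\item[(i)] $V_m(y,x)$ has the law of $-V_m(x,y)$.
\item[(ii)] $m|\EE V_m|$ and $m\,\EE(V_m^2e^{\min(|V_m|,|D|)})$ are bounded, uniformly in $x$, $y$ and large $m$.
\item[(iii)] For each $x,y$, we have $m\,\EE V_m\to\beta(x,y)$, and $\sqrt m\,V_m$ converges to $N(0,\sigma(x,y)^2)$ in distribution and in second moment.
\end{enumerate}
Condition (i) holds when the estimate is a difference of estimated log densities at $y$ and $x$, computed in a way which treats the two states alike. For a mean of $m$ independent, identically distributed unbiased estimates, (ii) and (iii) hold if the errors have a uniformly bounded exponential moment. They also hold if $D$ and the variances are bounded.

We have $|\min(1,e^{D+z})/a-1|\le|z|e^{\min(|z|,|D|)}$, so (ii) gives (A1). By (i), the numerator in (A2) is $a\,\EE k_D(V_m)$, where
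\[
k_D(z)=\big(\min(1,e^{D+z})-\min(e^D,e^{-z})\big)/a .
\]
For $D\le0$ this is $e^z-1$ if $z\le|D|$, and $e^{|D|}(1-e^{-z})$ otherwise. In the second case it lies between $z-z^2/2$ and $z+z^2e^{|D|}$. Since $k_D(z)=-k_{-D}(-z)$, for all $D$ and $z$ we obtain
\begin{equation}\label{eq:k}
|k_D(z)-z|\le z^2e^{\min(|z|,|D|)} .
\end{equation}
As $z\to0$, the difference $k_D(z)-z$ is $-z^2\sgn(D)/2+o(z^2)$ if $D\ne0$, and $-z|z|/2+o(z^2)$ if $D=0$. By (ii) and (iii), (A2) holds with
\[
\epsilon_m=1/m,\qquad\omega=\beta-\tfrac12\sigma^2\sgn D .
\]
The best separation time is therefore asymptotically $4m^2Z^2/c$ whenever $c>0$.

This is the usual case. Suppose that the proposal density is symmetric, that $\beta=0$ and $\sigma>0$, and that $D$ is not almost surely zero. Take $u=\arctan\log\pi(x)$, where $\pi(x)$ is the target density. The measure $a\,\omega\cdot(\pi\otimes Q)$ is antisymmetric, so
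\[
\langle\zeta,u\rangle=\frac14\int\pi(dx)Q(x,dy)\,a\,\sigma^2\,|u(y)-u(x)|>0,
\]
and $c>0$.

For a case in closed form, take $E=\{0,1\}$ with $\pi(1)/\pi(0)=p<1$, always propose the other state, and let $\beta=0$. Then $\zeta=(p,-1)\sigma^2/2$ and the second eigenvalue of $P_0$ is $-p$, so $c=p\sigma^4/(4-4p^2)$. For $p=1/2$ and $\sigma=1$, update-by-update couplings disagree at least once in about $6m$ steps. The best coupling has $T\approx24m^2Z^2$, with median about $11m^2$.

\subsection{The Penalty Estimate method}
In this algorithm \cite{cd,nfm} the estimate $\hat D$ is exactly $N(D,\sigma^2/m)$, but $\sigma^2$ is unknown. An independent $S^2$ with $(m-1)S^2/\sigma^2\sim\chi^2_{m-1}$ is available, and the acceptance probability is $\min(1,e^{\hat D-S^2/2m})$. We assume that $\sigma$ is symmetric in $x,y$, positive and bounded. Then (A1) holds because $\log\min(1,e^d)$ is $1$-Lipschitz in $d$.

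Put $U=(S^2-\sigma^2)/2m$, and define the even function
\[
H(d)=e^{-\sigma^2/8m}\,\EE\exp\big(-|d+\sigma Z/\sqrt m|/2\big).
\]
Completing the square gives $a_m=\EE\,e^{(D-U)/2}H(D-U)$. Hence
\[
\epsilon_m\omega_m=e^{|D|/2}\,\EE\,e^{-U/2}\big(H(D-U)-H(D+U)\big).
\]
Differentiating the Gaussian convolution shows that, uniformly for large $m$,
\[
H'(d)=O(e^{-|d|/2}),\qquad H'''(d)=O(m\sigma^{-2}e^{-|d|/2}).
\]
Also $\EE U=0$, $\EE U^2=\sigma^4/(2m^2(m-1))$ and $\EE|U|^3e^{|U|}=O(\sigma^6m^{-9/2})$. Taylor's theorem gives
\[
\epsilon_m\omega_m=e^{|D|/2}H'(D)\,\EE U^2+O(m^{-7/2}).
\]
Since $e^{|D|/2}H'(D)\to-\sgn(D)/2$, (A2) holds with $\epsilon_m=m^{-3}$ and $\omega=-\sigma^4\sgn(D)/4$. The best separation time is asymptotically $4m^6Z^2/c$ when $c>0$. The argument above shows that $c>0$ for symmetric proposals with $D$ not almost surely zero.

\section{The cost of an exact run}
\label{sec:cost}

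To get $n$ exact samples from the naive algorithm we need only $m$ of order $\sqrt n$. Could a more elaborate algorithm, with memory and adaptive sample sizes, be much cheaper? When only the variance of the noise is controlled, it cannot.

Call a problem \emph{admissible} if it has the following form. The space $E$ is finite, and $D(x,y)=\log(\pi(y)/\pi(x))$ satisfies $|D|\le1$. A query at $(x,y)$ returns a fresh estimate with mean $D(x,y)$ and variance at most $2$. Its law at $(y,x)$ is the reflection of its law at $(x,y)$.

\begin{theorem}\label{thm:cost}
\leavevmode
\begin{enumerate}
\item[(a)] For an admissible problem, run the naive algorithm in its own equilibrium, with uniform independent proposals and the mean of $m$ queries at each update. It can be coupled to an exact chain with relaxation time at most $C$ so that $\Pr(T\le n)\le C\sqrt n/m$ for all $n\ge1$. The constant $C$ is universal.
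\item[(b)] Fix $\tau\ge1$. Suppose an algorithm is given $E$, makes at most $B$ adaptive queries, and returns $n$ states. Suppose that, for every admissible problem, its output is within total variation distance $1/4$ of $n$ consecutive outputs of some exact chain with relaxation time at most $\tau$. Then $B\ge c_\tau n^{3/2}/\log n$ for all $n\ge n_\tau$, where $c_\tau>0$ and $n_\tau$ depend only on $\tau$.
\end{enumerate}
\end{theorem}

To prove (a), let $\lambda$ be uniform on $E$. Chebyshev's inequality gives $a_m\ge c_0=e^{-3}/2$. So $K_m(x,\cdot)\ge c_0\lambda$, and the invariant law $\mu$ satisfies
\[
c_0\lambda\le\mu\le\lambda+(1-c_0)\mu .
\]
It follows that $K_m(x,\cdot)\ge c_0^2\mu$, so the relaxation time is at most $c_0^{-2}$. Also $\pi\le e\lambda\le e\mu/c_0$. By \eqref{eq:k}, $|\zeta_m|\le2e$ with $\epsilon_m=1/m$. Now \eqref{eq:zeta} and \eqref{eq:v} give
\[
|\pi f-\mu f|=|\pi(\zeta_m\hat f)|/m\le C\|\hat f\|/m\le C\sqrt{v(f)}/m .
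\]
If $\mu=\pi$ there is nothing to prove. Otherwise $N_0\ge m^2/C$, and Theorem~\ref{thm:main}(c) applies. The minorization also shows that a bounded burn-in brings the chain within any fixed distance of equilibrium.

Part (b) is proved in Appendix C. It hides the target in rare, large replies. Chen et al.\ 2026 \cite{chen} use this device to show that a single sample of accuracy $\delta$ needs order $1/\delta$ stochastic gradients of bounded variance. Here the accuracy is fixed, and the cost comes from the length of the run.

\section{Discussion}

Theorem~\ref{thm:main} connects two ways of defending an approximate algorithm. One is that its bias is below its Monte Carlo error. The other is that its output is, with high probability, the output of an exact algorithm. Under \eqref{eq:relax}, and with bias measured as in \eqref{eq:N}, each implies the other after a constant change in the run length.

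One consequence is that any finite-sample guarantee valid for all exact chains with relaxation time at most $C\tau$ passes to the approximate chain, with added failure probability $C\sqrt{(n+\tau)/N}$. This holds for functionals of the whole run. Another concerns diagnostics. A test which accepts all these exact chains has almost no power while $n+\tau\ll N$, even if it is designed with full knowledge of $\pi$ and $K$.

The results have limits. Algorithm~\ref{alg:exact} depends on $\pi$ and is a device for proofs. To use the theorem one must bound the bias of all bounded functions, not just the few that are reported. We have required the approximate chain to be Markov on the space where the target is specified, and to contract in $L^2$ in one step. Approximate chains with momentum variables, whose law is left unconstrained, are not covered. We do not know whether the logarithm in Theorem~\ref{thm:cost}(b) can be removed.

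\subsection*{Appendix A: the relaxation time of the exact chain}

Let $u,w\in L^2(\bar\pi)$, and let $\mathcal D$ be the integral of $(u(y)-w(x))^2$ with respect to $\bar F$. We must show that $\var_{\bar\pi}u\le C\tau\mathcal D$. Subtract a common constant from $u$ and $w$ so that $R_2u=0$. Then \eqref{eq:Fbar} gives
\begin{equation}\label{eq:D}
\mathcal D\ge\tfrac12\,\EE\,G\,(u(Y)-w(X))^2+R_2(u^2)+R_1(w^2).
\end{equation}
In expectations involving $X,Y$ or $\mu$, the functions $u,w$ are evaluated on layer $0$. Their values where $\alpha=0$ play no part, as $G_1$ and the $e_i$ vanish there. Since $R_i=\delta\bar\pi+(1-\delta)(\bar\pi-F_i)$, \eqref{eq:G} gives
\[
R_i\ge\bar\pi/N,\qquad R_i\ge e_i\mu/16\ \text{ on layer }0,\qquad R_i\ge\pi_1/2\tau\ \text{ on layer }1 .
\]

Write
\begin{multline*}
\alpha(Y)u(Y)-\alpha(X)w(X)=\sqrt{G_1}\,(u(Y)-w(X))\\
+(\alpha(Y)-\sqrt{G_1})u(Y)-(\alpha(X)-\sqrt{G_1})w(X).
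\end{multline*}
Apply \eqref{eq:relax} for the approximate chain to the pair $\alpha u,\alpha w$. By \eqref{eq:D} and $G_1\le2G$,
\[
\var_\mu(\alpha u)\le3\tau\Big(\EE\,G_1(u(Y)-w(X))^2+\mu(e_2u^2)+\mu(e_1w^2)\Big)\le48\tau\mathcal D .
\]
Put $\gamma=\mu(\alpha u)$, so that $\gamma^2\le\bar\pi(u^2)\le N\mathcal D$. On layer $0$ we have $\alpha(u-\gamma)=(\alpha u-\gamma)+\gamma(1-\alpha)$. By \eqref{eq:pi1},
\[
\pi_0\big((u-\gamma)^2\big)\le2\var_\mu(\alpha u)+2\gamma^2\|1-\alpha\|^2\le C\tau\mathcal D .
\]
On layer $1$,
\[
\pi_1\big((u-\gamma)^2\big)\le2\pi_1(u^2)+2\gamma^2\pi_1(E)\le C\tau\mathcal D .
\]
The sum of the two left sides is at least $\var_{\bar\pi}u$, as required.

\subsection*{Appendix B: the limit law}

We prove Theorem~\ref{thm:limit}. Write $K=K_m$ and $\epsilon=\epsilon_m$, and take $m$ large. Norms and adjoints now refer to $\pi$, and constants may depend on everything except $m$. Fix $s>0$ and put $n=\lfloor s/(c\epsilon^2)\rfloor$.

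We use the martingale central limit theorem of McLeish 1974 \cite{mcleish} in the following form. Suppose an array of martingale differences is uniformly bounded, its largest absolute term tends to zero in probability, and its sum of squares tends to $s$ in probability. Then its sum converges in distribution to $N(0,s)$.

\emph{The exact chain.} By (A1), $|(K-P_0)u|\le o(1)(P_0|u|+|u|)$. So $K-P_0\to0$ in operator norm on $L^1$ and $L^2$. By \eqref{eq:zeta}, $K^*1=1-\epsilon\zeta_m$. Define
\[
A_mu=(1-\epsilon\zeta_m)u-K^*Ku .
\]
This operator is self-adjoint, vanishes on constants, is uniformly bounded on $L^1$, and tends to $I-P_0^2$ in norm on $L^2$. Also $\langle u,A_mu\rangle=\pi(Ku^2-(Ku)^2)$. Inverting on mean-zero functions,
\[
z_m=A_m^{-1}\zeta_m\longrightarrow z=(I-P_0^2)^{-1}\zeta\qquad\text{in }L^2 .
\]
Let $\bar z_m$ be $z_m$ truncated at $\pm1/(16\epsilon)$. Since the $z_m^2$ are uniformly integrable, $\bar z_m\to z$ in $L^2$ and $\pi|\bar z_m-z_m|=o(\epsilon)$. Put
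\[
\psi(x,y)=\epsilon\big(\bar z_m(y)-K\bar z_m(x)\big),\qquad P'(x,dy)=(1+\psi(x,y))K(x,dy).
\]
Then $|\psi|\le1/8$ and $P'$ is a Markov kernel. The density of $\pi P'$ with respect to $\pi$ is
\[
b=1-\epsilon\zeta_m+\epsilon A_m\bar z_m=1+\epsilon A_m(\bar z_m-z_m).
\]
Thus $\pi|b-1|=o(\epsilon^2)$, and also $b\le\frac98(1-\epsilon\zeta_m)\le\frac32$.

Multiply $\pi\otimes P'$ by $\min(1,1/b(y))$. The result has marginals at most $\pi$ and mass $1-o(\epsilon^2)$. Complete it by adding the normalized product of the two missing marginals, as in \eqref{eq:Fbar}. This gives $\pi\otimes P$ for a $\pi$-invariant kernel $P$. Since $\pi\otimes P\ge\frac12\pi\otimes K$ and $A_m\to I-P_0^2$, the relaxation time of $P$ is bounded. Also $\pi\otimes P$ and $\pi\otimes P'$ are at distance $o(\epsilon^2)$. Coupling one update at a time shows that the $P$-chain and the $P'$-chain, both started in $\pi$, agree for $n$ steps with probability tending to one.

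\emph{Part (a).} Let $W(x)=\int K(x,dy)\psi(x,y)^2$. The functions $\bar z_m$ and $K\bar z_m$ converge in $L^2$. Hence $\psi^2/\epsilon^2$ is uniformly integrable under both $\pi\otimes P$ and $\pi\otimes K$, and $W/\epsilon^2$ converges in $L^1$. The distance between $\pi\otimes P$ and $\pi\otimes K$ tends to zero, so all the corresponding means tend to $\langle z,(I-P_0^2)z\rangle=c$.

Write $\psi_t=\psi(X_{t-1},X_t)$ and $W_t=W(X_{t-1})$. Under the stationary $P$-chain, truncation and Chebyshev's inequality give
\[
\sum_{t=1}^n\psi_t^2\to s,\qquad\sum_{t=1}^nW_t\to s
\]
in probability, and uniform integrability gives $\max_t(|\psi_t|+W_t)\to0$ in probability. The same is then true under the $P'$-chain. Under that chain the $\psi_t-W_t$ are bounded martingale differences, so their sum converges to $N(0,s)$. The log likelihood ratio of the $P'$-chain to the $K$-chain is
\[
\Lambda=\sum_t\log(1+\psi_t)=\sum_t\psi_t-\tfrac12\sum_t\psi_t^2+o_{\Pr}(1),
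\]
and it converges in distribution to $N(s/2,s)$. Therefore
\[
d_n=\EE(1-e^{-\Lambda})_++o(1)\longrightarrow\Pr(|Z|\le\sqrt s/2)=\Pr(4Z^2\le s).
\]
The chain $P$ does not depend on $s$, so the coupling of \cite{vollering} gives (a).

Both $e^{-\Lambda}$ and its limit in distribution have mean one, so $e^{-\Lambda}$ is uniformly integrable. Consequently, events whose probability tends to zero under the $P$-chain also have probability tending to zero under the $K$-chain.

\emph{Part (b).} Choose a bounded $u$ with $\langle u,(I-P_0^2)u\rangle=c$, and put $\vartheta=\langle\zeta,u\rangle/c$. By approximating $z$ we can take $\vartheta>0$ as close to one as we wish. Divide the $n$ updates into $k$ blocks of length $\ell=\lceil\epsilon^{-1/2}\rceil$, separated by gaps of length $r=\lceil\epsilon^{-1/4}\rceil$, with $k\ell/n\to1$. For an output sequence $x_0,\dots,x_n$, let $Y_i$ be the sum of $\epsilon(u(x_t)-Ku(x_{t-1}))$ over block $i$. Then $|Y_i|=O(\epsilon^{1/2})$. Put
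\[
S_1=\sum_iY_i,\qquad S_2=\sum_iY_i^2 .
\]

Under the $K$-chain the $Y_i$ are martingale differences. Let $I_i$ be the sum of $\epsilon^2(Ku^2-(Ku)^2)(x_{t-1})$ over block $i$. By Chebyshev's inequality, $\sum_iI_i\to s$ in probability under the $P$-chain, and hence under the $K$-chain. Under the latter, the $Y_i^2-I_i$ are martingale differences with second moments $O(\epsilon^4\ell^3)$. Their sum has variance $O(\epsilon^2\ell^2)\to0$. So $S_2\to s$ in probability, and $S_1$ converges to $N(0,s)$.

Now take any exact chains with bounded relaxation times. By \eqref{eq:zeta}, $\EE Y_i=\ell\epsilon^2\pi(\zeta_mu)$. Thus $\EE S_1\to\vartheta s$ and $k(\EE Y_1)^2\to0$. The decay of correlations gives $\var Y_i=O(\ell\epsilon^2)$, so $\EE S_2$ is bounded. Pass to a subsequence along which $\EE S_2\to s'$. We have
\[
\var S_2=O(k\,\EE Y_1^4)=O(\epsilon\,\EE S_2)\to0 .
\]
If $s'\ne s$, then $S_2$ distinguishes the two chains and $d_n\to1$.

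Suppose that $s'=s$. The characteristic function of $S_1$ differs from the product of those of the $Y_i$ by at most $k\rho^r\to0$, where $\rho<1$ is a common bound on the norms of the exact chains. By Lindeberg's theorem, $S_1$ converges to $N(\vartheta s,s)$. The event $\{S_1>\vartheta s/2\}$ then gives
\[
\liminf d_n\ge\Pr(|Z|\le\vartheta\sqrt s/2).
\]
Every subsequence has a further subsequence of one of these two kinds, so this bound holds for the whole sequence. Letting $\vartheta\to1$ proves (b).

\subsection*{Appendix C: the lower bound on cost}

We prove Theorem~\ref{thm:cost}(b). Let $E$ have $n^3$ points, and give them independent uniform signs $s_x=\pm1$. Put $\epsilon=\gamma/\sqrt n$, where $\gamma$ is a large constant depending on $\tau$, and take $n$ large enough that $\epsilon\le1/2$. The target is $\pi(x)\propto e^{\epsilon s_x}$.

A query at $(x,y)$ returns $J_y-J_x$. The two terms are fresh and independent, and $J_x$ equals $s_x/\epsilon$ with probability $\epsilon^2$ and is zero otherwise. This problem is admissible. We help the algorithm by showing it both terms. Let $R$ be the number of signs revealed in this way, so that $\EE R\le2B\epsilon^2$. Given the replies and the algorithm's own randomness, the other signs are still independent and uniform.

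For a sequence of $n$ states let $n_x$ count the visits to $x$, and put $S=\sum_xn_xs_x$. Consider first an exact chain with relaxation time at most $\tau$, and let $\rho=(1-1/\tau)^{1/2}$. Then
\[
\Pr(\Theta_0=\Theta_k)\le\sum_x\big(\pi(x)^2+\rho^k\pi(x)\big)\le e/n^3+\rho^k .
\]
It follows that $\EE\sum_xn_x^2\le11\tau n$. It also follows that, with probability $1-O(1/n)$, no state recurs at a lag of $\ell=\lceil6\tau\log n\rceil$ or more, in which case $\max_xn_x\le\ell$.

With probability tending to one the average of the signs is at most $1/n$ in absolute value, and then $\sum_x\pi(x)s_x\ge\epsilon/2$ for large $n$. Given such signs, $\EE S\ge n\epsilon/2$ and $\var S\le4\tau n$. So, for large $\gamma$ and $n$, the event
\[
\max_xn_x\le\ell,\qquad\sum_xn_x^2\le220\tau n,\qquad S\ge n\epsilon/4
\]
has probability at least $0.9$, averaged over the signs. For the output of the algorithm it therefore has probability at least $0.65$.

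The part of $S$ coming from unrevealed signs has conditional mean zero and conditional variance at most $\sum_xn_x^2$. The probability that it exceeds $n\epsilon/8$ while $\sum_xn_x^2\le220\tau n$ is at most $64\cdot220\,\tau/\gamma^2$, which is below $0.15$ for large $\gamma$. On the event above, the revealed signs contribute at most $R\ell$. Hence $R\ell\ge n\epsilon/8$ with probability at least $1/2$. Taking expectations gives $2B\epsilon^2\ell\ge n\epsilon/16$, that is,
\[
B\ge\frac{n^{3/2}}{32\gamma\ell}.
\]
This is the bound claimed.

\end{document}
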